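# IPA Gradient Estimators in a Single-Node Stochastic Fluid Model via Two Balance Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the Infinitesimal Perturbation Analysis (IPA) formulas of Wardi, Melamed, Cassandras and Panayiotou for the loss volume and workload of a finite fluid buffer. Two inequalities, each read off from conservation of fluid, yield all six formulas and, under the original moment condition, their unbiasedness. No event time is differentiated. Four of the formulas hold whenever the two-sided sample derivatives exist. The two workload formulas for rate parameters are proved when the last time at which the buffer was empty or full depends continuously on the parameter. The original proof uses a stronger form of this property, and an example shows that it cannot be omitted.

**Key words and phrases.** Stochastic fluid models, infinitesimal perturbation analysis, two-sided reflection, envelope theorem.

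## 1 Introduction

A Stochastic Fluid Model (SFM) replaces the packets passing through a network node by a continuous flow. In such a model, the sensitivities of loss and workload can be read from one observed sample path. Cassandras et al. [2] showed this for the buffer size and piecewise-constant rates. Wardi, Melamed, Cassandras and Panayiotou [13] extended it to piecewise smooth rates and to parameters of the service and inflow rates. Their main result consists of six formulas for sample derivatives, together with the unbiasedness of each.

The proof in [13] derives each formula separately. It differentiates the times at which the buffer fills, empties, or ceases to be full or empty, and then eliminates these derivatives case by case. Unbiasedness rests on Lipschitz bounds imported from [12]. The most economical later route known to us, the IPA calculus of [3], makes this computation systematic. It still requires event-time derivatives, an analysis by event type, and a further bound for unbiasedness. The theory of directional derivatives of reflection maps [7] offers a more general and much longer route.

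The present proof differs in three respects.

1. One inequality for loss and one for workload cover all three parameters. They compare two paths over the same time intervals, so event-time derivatives never arise.

2. The same inequalities give the Lipschitz bounds. The only outside tools are dominated convergence and the vanishing of a derivative at an interior minimum.

3. The rates need only be integrable in time, and events may coincide.

One point about hypotheses should be stated at the outset. We prove the three loss formulas, the workload formula for buffer size, and all the unbiasedness assertions under the numbered assumptions of [13]. The remaining two formulas are false under those assumptions read literally (Appendix B). Their derivation in [13] also uses the assertion, made after Assumption 4.1 there, that the periods of the path vary differentiably with the parameter. We prove them under a weaker continuity condition, and give a criterion for it that involves only the observed path.

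The ingredients have precedents. The lower bound on loss is the easy half of the description of two-sided reflection by truncated variation, due to Łochowski [8] and Miłoś [10]. The related convexity of loss is proved in [6]. Differentiating a bound that is tight at one point is the envelope argument of Danskin [4] and Milgrom and Segal [9]. Comparing two reflected paths from a suitable last time is the standard device in uniqueness proofs, e.g. [1, Proposition 2.8]. For energy storage, a counterpart of the counting formula for loss appears in [5], and discrete-time sensitivities are obtained from linear programming multipliers in [14]. The formulas themselves belong to [2, 13]. Our contribution is the derivation and the example.

Section 2 fixes the model, and Section 3 treats a general parameter. Sections 4 and 5 read off the results of [13], and Section 6 concludes. The appendices contain the proof of unbiasedness and the example.

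## 2 Stochastic Fluid Models

Fix a horizon $T>0$ and a compact parameter interval $\Theta$. The model is specified by a random inflow rate $\alpha(\theta;t)$, a random service rate $\beta(\theta;t)$ and a buffer size $c(\theta)>0$. We usually suppress $\theta$, and write
$$a=\alpha-\beta,\qquad A(s,t)=\int_s^t a(\tau)\,d\tau .$$

The workload $x(t)\in[0,c]$ is absolutely continuous and starts at $x(0)=0$. It moves at rate $a$, except that it stays put when $x=0$ and $a\le0$, or when $x=c$ and $a\ge0$. The loss rate and the unused service rate are
$$\gamma=\max(a,0)\,\mathbf 1\{x=c\},\qquad \iota=\max(-a,0)\,\mathbf 1\{x=0\}.$$
(In [13] the loss rate is $a\,\mathbf 1\{x=c\}$. This agrees with $\gamma$ almost everywhere, since $dx/dt=0$ almost everywhere on $\{x=c\}$.) Integrating the dynamics gives the balance equation
$$x(t)-x(s)=A(s,t)+\int_s^t\iota\,d\tau-\int_s^t\gamma\,d\tau,\qquad s\le t. \tag{2.1}$$

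The *loss volume* and the *cumulative workload* are
$$L_V(\theta)=\int_0^T\gamma\,dt,\qquad L_W(\theta)=\int_0^T x\,dt .$$
As in [13], their expectations are understood to be finite. A prime denotes differentiation in $\theta$. A sample derivative $L'(\theta)$ is *unbiased* if $E[L'(\theta)]=\frac{d}{d\theta}E[L(\theta)]$. Derivatives are two-sided and are taken at interior points of $\Theta$. End points are treated in Remark 5.1.

The *empty*, *full*, *partial* and *nonempty periods* are the maximal intervals on which $x=0$, $x=c$, $0<x<c$ and $x>0$, respectively. Index the nonempty periods by $k$, and let $\xi_k<\eta_k$ be their end points. We use the following notation.

- $\Phi^*$ indexes the nonempty periods in which the buffer is full at some time. It is finite, because $x$ is uniformly continuous.
- For $k\in\Phi^*$, $u_k$ and $v_k$ are the first and last times in period $k$ at which the buffer is full.
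- $\Phi\subseteq\Phi^*$ indexes the periods with positive loss, and $N_T=|\Phi|$.
- $\sigma(t)$ is the last time in $[0,t]$ at which the buffer is empty or full. We set $\chi(t)=1$ if it is full at that time, and $\chi(t)=0$ if it is empty.

We compare a *nominal* value $\theta$ with a *perturbed* value $\tilde\theta$ at the same sample point. A tilde marks a perturbed quantity, and $\Delta f=\tilde f-f$.

## 3 IPA Derivatives with Respect to a General Parameter

The following assumption is in force from here on.

**Assumption 3.1.** There are constants $\kappa,\lambda<\infty$ such that, with probability 1 (w.p.1):

(a) $a(\theta;\cdot)$ is integrable on $[0,T]$ for every $\theta\in\Theta$.

(b) $a(\cdot\,;t)$ is differentiable for every $t$, with $|a'|\le\kappa$.

(c) $c$ is differentiable, with $|c'|\le\lambda$.

Assumptions 3.1, 4.1 and 5.1 of [13] each imply this in their respective settings. For fixed $s\le t$, it gives
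$$|\Delta A(s,t)|\le\kappa\,(t-s)\,|\Delta\theta|,\qquad A'(s,t)=\int_s^t a'(\tau)\,d\tau . \tag{3.1}$$

### 3.1 Derivative of Loss Volume

**Lemma 3.1.** For all $\theta,\tilde\theta\in\Theta$, with $\Phi,\xi_k,v_k$ taken from the nominal path,
$$\Delta L_V\ \ge\ \sum_{k\in\Phi}\big[\Delta A(\xi_k,v_k)-\Delta c\big]. \tag{3.2}$$

**Proof.** Since $0\le\tilde x\le\tilde c$ and $\tilde\iota\ge0$, Eq. (2.1) gives
$$\int_{\xi_k}^{v_k}\tilde\gamma\,dt\ \ge\ \tilde A(\xi_k,v_k)-\tilde c .$$
The nominal path satisfies the same relation with equality, because it passes from $0$ to $c$ on $[\xi_k,v_k]$ without emptying on the way. These intervals are disjoint and carry all of the nominal loss. Sum over $k$ and subtract. □

**Proposition 3.1.** On every path on which $L_V'(\theta)$ exists,
$$L_V'(\theta)=\sum_{k\in\Phi}\Big[\int_{\xi_k}^{v_k}a'(t)\,dt-c'\Big]. \tag{3.3}$$

In words, each lossy period contributes the change in its net inflow up to the last time it is full, less the change in buffer size.

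**Proof.** As a function of $\tilde\theta$, the left side of (3.2) minus the right side is nonnegative, and it vanishes at $\tilde\theta=\theta$. Its derivative there is therefore zero. □

Both proofs remain valid, word for word, with $\Phi^*$ in place of $\Phi$.

### 3.2 Derivative of Cumulative Workload

**Lemma 3.2.** Fix $\theta,\tilde\theta\in\Theta$ and $t\in[0,T]$. Let $r$ be the last time in $[0,t]$ at which $\tilde x=0$ or $x=c$. Let $\tilde r$ be the last time in $[0,t]$ at which $x=0$ or $\tilde x=\tilde c$. Then
$$\Delta A(\tilde r,t)+\mathbf 1\{\tilde x(\tilde r)=\tilde c\}\,\Delta c\ \le\ \Delta x(t)\ \le\ \Delta A(r,t)+\mathbf 1\{x(r)=c\}\,\Delta c . \tag{3.4}$$
In particular,
$$|\Delta x(t)|\le(\kappa T+\lambda)\,|\Delta\theta| . \tag{3.5}$$

**Proof.** Both times exist, since the paths are continuous and start at $0$. On $(r,t]$ we have $\tilde\iota=0$ and $\gamma=0$, so (2.1) gives
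$$\Delta x(t)\le\Delta x(r)+\Delta A(r,t).$$
If $x(r)=c$, then $\Delta x(r)\le\Delta c$. Otherwise $\tilde x(r)=0$, and $\Delta x(r)\le0$. This proves the upper bound. Interchanging $\theta$ and $\tilde\theta$ proves the lower bound. □

Call a path *regular at $\theta$* if, for almost every $t$, the time $\sigma(t)$ is continuous in the parameter at $\theta$.

**Proposition 3.2.** On every path that is regular at $\theta$, the derivative $L_W'(\theta)$ exists, and
$$L_W'(\theta)=\int_0^T\Big[\chi(t)\,c'+\int_{\sigma(t)}^t a'(\tau)\,d\tau\Big]dt . \tag{3.6}$$

In words, the workload derivative restarts from $0$ when the buffer is empty and from $c'$ when it is full, and it accumulates $a'$ in between.

**Proof.** Fix $t$, and write $s=\sigma(t)$, $\tilde s=\tilde\sigma(t)$ and $\chi=\chi(t)$. The nominal path avoids one of the two boundaries on $[s,t]$, and hence on $J=[s-\varepsilon,t]\cap[0,T]$ for some $\varepsilon>0$. By (3.5), the perturbed path avoids its corresponding boundary on $J$ when $\tilde\theta$ is near $\theta$.

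Suppose also that $\tilde s\in J$. If $\chi=1$, neither buffer is empty during $J$, so $(r,\tilde r)=(s,\tilde s)$. If $\chi=0$, neither is full during $J$, so $(r,\tilde r)=(\tilde s,s)$. In either case both indicators in (3.4) equal $\chi$. Thus $\Delta x(t)-\chi\Delta c$ lies between $\Delta A(s,t)$ and $\Delta A(\tilde s,t)$, and (3.1) gives
$$\big|\Delta x(t)-\chi\,\Delta c-\Delta A(s,t)\big|\ \le\ \kappa\,|\tilde s-s|\,|\Delta\theta| . \tag{3.7}$$

For almost every $t$, regularity gives $\tilde s\to s$ as $\tilde\theta\to\theta$. Then (3.7) applies, and shows that $x'(t)$ exists and equals the integrand in (3.6). Dominated convergence, with the bound (3.5), completes the proof. □

### 3.3 Unbiasedness of the IPA Derivatives

**Proposition 3.3.**

1. If $L_W'(\theta)$ exists w.p.1, then it is unbiased.
2. Suppose that $\lambda=0$, or that $N_T\le\bar N$ throughout $\Theta$ for an integrable random variable $\bar N$. If $L_V'(\theta)$ exists w.p.1, then it is unbiased.

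**Proof.** Deferred to Appendix A. □

## 4 IPA Derivatives with Respect to Buffer Size

Let $c(\theta)=\theta$, and let $a$ be independent of $\theta$, so that $\kappa=0$ and $\lambda=1$. Following [13], let $\bar K$ count the times at which $a$ jumps, changes sign or becomes zero. The next statement contains Propositions 3.1–3.3 of [13]. It does not require regularity.

**Proposition 4.1.** Suppose that $L_V'(\theta)$ and $L_W'(\theta)$ exist w.p.1. Then, w.p.1,
$$L_V'(\theta)=-N_T,\qquad L_W'(\theta)=\sum_{k\in\Phi}(\eta_k-u_k). \tag{4.1}$$
The second derivative is unbiased, and so is the first if $E[\bar K]<\infty$.

**Proof.** Proposition 3.1 gives $L_V'=-|\Phi|$. Its version for $\Phi^*$ gives $L_V'=-|\Phi^*|$, so $\Phi^*=\Phi$.

For $L_W$ it suffices to compute the left derivative. When $\tilde\theta<\theta$, Eq. (3.4) gives $\Delta c\le\Delta x\le0$. The smaller buffer is therefore empty or full whenever the larger one is, so $\tilde\sigma(t)\ge\sigma(t)$. Hence (3.7) applies for each $t$ when $\tilde\theta$ is near $\theta$, and it reads $\Delta x(t)=\chi(t)\Delta\theta$. By dominated convergence,
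$$L_W'=\int_0^T\chi\,dt=\sum_{k\in\Phi^*}(\eta_k-u_k).$$

Finally, in every lossy period except possibly the last, the buffer both fills and empties. There $a$ takes both signs, so the period contains a time counted by $\bar K$. Thus $N_T\le\bar K+1$ throughout $\Theta$, and Proposition 3.3 applies. □

## 5 IPA Derivatives with Respect to Service Rate and Inflow Rate

Now let $c$ be constant, so that $\lambda=0$. As in [13], we consider two kinds of parameter:

- a *service parameter*, for which $\beta'=1$ and $\alpha$ is independent of $\theta$;
- an *inflow parameter*, for which $|\alpha'|\le\kappa$ and $\beta$ is independent of $\theta$.

Say that the periods *persist at $\theta$* if they are finite in number, their sequence and the set $\Phi$ are unchanged near $\theta$, and their end points are continuous at $\theta$. The period-by-period differentiation in Sections 4 and 5 of [13] uses persistence, with differentiable end points.

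Persistence implies regularity. Indeed, a time $t$ that is not an end point stays in the same period under small perturbations. Then $\sigma(t)$ is the start of that period if the period is partial, and is $t$ itself otherwise.

The next statement gives Propositions 4.1–4.3 and 5.1–5.3 of [13]. Sums over $(p,q)$ run over the partial periods, which are written $(v_{k,m-1},u_{k,m})$ there.

**Proposition 5.1.** On every path on which $L_V'(\theta)$ exists,
$$L_V'(\theta)=-\sum_{k\in\Phi}(v_k-\xi_k)\quad\text{(service)},\qquad L_V'(\theta)=\sum_{k\in\Phi}\int_{\xi_k}^{v_k}\alpha'(t)\,dt\quad\text{(inflow)}. \tag{5.1}$$
On every path that is regular at $\theta$, and in particular whenever the periods persist,
$$L_W'(\theta)=-\frac12\sum_{(p,q)}(q-p)^2\quad\text{(service)},\qquad L_W'(\theta)=\sum_{(p,q)}\int_p^q\!\!\int_p^t\alpha'(\tau)\,d\tau\,dt\quad\text{(inflow)}. \tag{5.2}$$
Each sample derivative that exists w.p.1 is unbiased.

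**Proof.** Apply Propositions 3.1–3.3 with $c'=0$ and with $a'=-1$ or $a'=\alpha'$. In (3.6), $\sigma(t)=p$ on a partial period $(p,q)$, and $\sigma(t)=t$ on empty and full periods. □

This completes the derivation of the results of [13]. The following supplement shows that regularity can be checked on the nominal path alone. Its hypothesis is akin to the first condition of the boundary jitter property in [7, Definition 3.1].

**Proposition 5.2.** Suppose that the nominal path has finitely many periods, and that every empty or full period other than $\{0\}$ has positive length. Suppose also that no such period contains an interval of positive length on which $a=0$ almost everywhere. Then the path is regular at $\theta$.

**Proof.** Take any $t$ that is not the start of an empty or full period. Put $s=\sigma(t)$ and $\tilde s=\tilde\sigma(t)$, and let $\varepsilon>0$ be small. By (3.5), $\tilde s<s+\varepsilon$ for $\tilde\theta$ near $\theta$. This suffices if $s=0$.

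Otherwise $[s-\varepsilon,s]$ lies in one empty or full period. There $a$ has one sign almost everywhere, so $A(s-\varepsilon,s)\ne0$. If $\tilde s<s-\varepsilon$ along a sequence $\tilde\theta\to\theta$, then (2.1) gives
$$\tilde x(s)-\tilde x(s-\varepsilon)=\tilde A(s-\varepsilon,s)$$
along that sequence. In the limit, $0=A(s-\varepsilon,s)$, a contradiction. □

**Remark 5.1.** Under persistence, all six formulas also hold for one-sided derivatives at an end point of $\Theta$. Interchanging $\theta$ and $\tilde\theta$ in (3.2) bounds $\Delta L_V$ from above by the same sum, taken over the perturbed periods. By persistence and (3.1), the two sums differ by $o(|\Delta\theta|)$. This gives (3.3) for both $\Phi$ and $\Phi^*$. The proofs of Propositions 3.2 and 3.3 apply to one-sided derivatives unchanged.

## 6 Conclusion

The IPA formulas for the basic SFM follow from the finite-difference inequalities (3.2) and (3.4), which also make the estimators unbiased. Loss needs no hypothesis on event times, because its lower bound is tight at the nominal parameter. Workload, as a function of a rate parameter, does need one, and continuity of the last boundary time is enough. We have not considered networks of SFMs.

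## References

[1] K. Burdzy, W. Kang and K. Ramanan, "The Skorokhod Problem in a Time-Dependent Interval", *Stochastic Processes and their Applications*, Vol. 119, 428–452, 2009.

[2] C.G. Cassandras, Y. Wardi, B. Melamed, G. Sun and C.G. Panayiotou, "Perturbation Analysis for Online Control and Optimization of Stochastic Fluid Models", *IEEE Transactions on Automatic Control*, Vol. 47, 1234–1248, 2002.

[3] C.G. Cassandras, Y. Wardi, C.G. Panayiotou and C. Yao, "Perturbation Analysis and Optimization of Stochastic Hybrid Systems", *European Journal of Control*, Vol. 16, 2010.

[4] J.M. Danskin, *The Theory of Max-Min and its Application to Weapons Allocation Problems*, Springer, 1967.

[5] P.Q. Hanser, "Resource Adequacy with Renewables and Storage – Part III: Long Renewable Droughts and a Two-Part Capacity Credit for Storage", arXiv:2612.01840, 2026.

[6] K. Kumaran, M. Mandjes and A. Stolyar, "Convexity Properties of Loss and Overflow Functions", CWI Report PNA-R0207, 2002.

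[7] D. Lipshutz and K. Ramanan, "On Directional Derivatives of Skorokhod Maps in Convex Polyhedral Domains", arXiv:1602.01860, 2016.

[8] R.M. Łochowski, "On Pathwise Uniform Approximation of Processes with Càdlàg Trajectories by Processes with Minimal Total Variation", arXiv:1106.3199, 2011.

[9] P. Milgrom and I. Segal, "Envelope Theorems for Arbitrary Choice Sets", *Econometrica*, Vol. 70, 583–601, 2002.

[10] P. Miłoś, "Exact Representation of Truncated Variation of Brownian Motion", arXiv:1311.2415, 2013.

[11] R.Y. Rubinstein and A. Shapiro, *Discrete Event Systems: Sensitivity Analysis and Stochastic Optimization by the Score Function Method*, Wiley, 1993.

[12] Y. Wardi and B. Melamed, "Variational Bounds and Sensitivity Analysis of Traffic Processes in Continuous Flow Models", *Discrete Event Dynamic Systems*, Vol. 11, 249–282, 2001.

[13] Y. Wardi, B. Melamed, C.G. Cassandras and C.G. Panayiotou, "On-Line IPA Gradient Estimators in Stochastic Continuous Fluid Models", manuscript submitted to *Journal of Optimization Theory and Applications*, July 2001. All numbering and comments refer to this version.

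[14] Q. Zhang, F. Zhao, T. Zheng and L. Xie, "Reformulating Energy Storage Capacity Accreditation Problem with Marginal Reliability Impact", arXiv:2601.22096, 2026.

## Appendix A Proof of Unbiasedness

**Proof of Proposition 3.3.** Integrating (3.5) gives
$$|\Delta L_W|\le T(\kappa T+\lambda)\,|\Delta\theta| .$$
The intervals in (3.2) are disjoint, so $\Delta L_V\ge-(\kappa T+\lambda N_T)|\Delta\theta|$. Together with the same bound for $\theta$ and $\tilde\theta$ interchanged, this gives
$$|\Delta L_V|\le\big(\kappa T+\lambda\max\{N_T,\tilde N_T\}\big)\,|\Delta\theta| .$$
Under the stated hypotheses, each difference quotient $\Delta L/\Delta\theta$ is therefore dominated by an integrable random variable, and it converges w.p.1. By dominated convergence, $\Delta E[L]/\Delta\theta\to E[L'(\theta)]$. This last step is the usual one (cf. [11]). □

## Appendix B Regularity Cannot Be Omitted

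Consider the deterministic model with $T=6$, $c=1$, $\Theta=[-\tfrac14,\tfrac14]$, $\beta=2+\theta$, and the following inflow.

| $t$ | $[0,1)$ | $[1,2)$ | $[2,4)$ | $[4,5)$ | $[5,6]$ |
|---|---|---|---|---|---|
| $\alpha$ | $2$ | $1$ | $3$ | $2$ | $3$ |
| $a$ | $-\theta$ | $-1-\theta$ | $1-\theta$ | $-\theta$ | $1-\theta$ |

For every $\theta$, the buffer is empty at time $2$ and fills at time $2+1/(1-\theta)$.

- If $\theta<0$, the workload also rises to $|\theta|$ on $[0,1]$, and returns to $0$ at time $1/(1-|\theta|)$.
- If $\theta>0$, the workload drops by $\theta$ on $[4,5]$, and returns to $1$ at time $4+1/(1-\theta)$.

The extra triangle has area $|\theta|/(2(1-|\theta|))$. It is added to the cumulative workload in the first case and removed in the second. Hence
$$L_V(\theta)=2-4\theta,\qquad L_W(\theta)=4-\frac1{2(1-\theta)}-\frac{\theta}{2(1-|\theta|)} .$$

Both functions are continuously differentiable on $\Theta$. The rates are piecewise constant, and the buffer never becomes empty or full at one of the jump times $1,2,4,5$. Thus all three parts of Assumption 4.1 of [13] hold at every $\theta$.

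At $\theta=0$ the only partial period is $(2,3)$. The service formula in (5.2), which is Eq. (4.20) of [13], therefore gives $-\tfrac12$, whereas $L_W'(0)=-1$. The two stretches on which $\alpha=\beta$ produce opposite kinks, and these cancel in $L_W$. Replacing $\alpha$ by $\alpha-\theta$ and $\beta$ by $2$ gives the same discrepancy for the inflow formula, Eq. (5.19) of [13].
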